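# A Short Proof of Robust Multi-stage Dispatch for a Generator-Storage Pair

Claude

*Autonomous unpublished manuscript*

***Abstract*—A ramp-limited generator needs energy storage to follow a net-demand that changes quickly and is revealed online. Consider one bus, one lossless storage unit, and one generator whose range covers the net-demand. Zou, Lin, Aliprantis and Chen proved that a causal and robust dispatch algorithm exists if every future "cropped leaf-region" is flat-top and flat-bottom. This paper gives a shorter proof of that theorem at full strength. The generator simply ramps toward a target, and each storage limit is read off from the last time the generator was on the safe side of its target. We also reduce their storage-sizing theorem to one inequality, for demand bounds that widen at rate $\beta$, ramp limit $R$ and demand rate limit $\Delta$, with $0\le\beta<R\le\Delta$. This recovers their formula in the continuous-time setting in which they derive it. In discrete time their formula can be too small. We give the correct threshold, which is exact for linear symmetric bounds and long horizons.**

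## I. Introduction

Renewable supply can vary faster than a conventional generator can ramp. Storage can cover the difference, but only while it is neither empty nor full. Since the operator learns the net-demand one slot at a time, each decision must leave both devices ready for every future that is still possible.

One approach to this multi-stage problem restricts the operator to affine policies [4]. Another describes the "safe dispatch set" of states from which reliable operation can continue. It was developed for generators in [2], [3], and extended to storage by Zou, Lin, Aliprantis and Chen [1]. Their main theorem [1, Theorem 6] shows that a "flat-top/flat-bottom" property, which can be checked separately at each time, guarantees reliability for one generator-storage pair. A companion result [1, Theorem 7] gives a storage size intended to ensure this property. Their multi-bus method is built on these two results.

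The only proofs that we know are those in the technical report of [1]. The first shows, by an induction on the endpoints of a moving interval, that the generator can always reach this interval. The second differentiates the positions of three boundary points with respect to the demand and compares their speeds.

In this paper, we show that neither calculation is needed. After stating the model in Section II, we treat both results in Section III. For the main theorem (Theorem 3 below), we let the generator move toward the interval without asking whether it arrives. Whenever it falls short, it is ramping at full speed, which is exactly the situation that the defining inequalities cover. For storage sizing (Theorem 4), we write down one point on the top of the region and one on the bottom. This also shows that the size in [1, Theorem 7] needs a rounding correction in discrete time. The complete proofs are in Appendices A and B, and they use no outside result.

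## II. System Model

We use the single-bus model of [1], with slots $t=1,\ldots,T$, and omit the device subscripts. We write $z^+=\max\{z,0\}$.

### A. Demand Side

The uncertainty set $\mathcal D$ consists of the net-demand sequences that satisfy

$$D^{\min}(t)\le D(t)\le D^{\max}(t),\qquad |D(t)-D(t')|\le\Delta|t-t'| \tag{1}$$

for all $t,t'$. A *history* $D(1:t)$ is an initial segment of such a sequence. Given a history, let $U_k$ and $L_k$ be the largest and smallest values of $D(t+k)$ over its continuations in $\mathcal D$, for $0\le k\le T-t$. In particular, $U_0=L_0=D(t)$.

### B. Supply Side

The generator produces $P(t)$ and the storage covers the imbalance. The storage level at the end of slot $t$ is therefore

$$Q(t)=Q(t-1)+P(t)-D(t). \tag{2}$$

The generator and the storage must obey, respectively,

$$P^{\min}\le P(t)\le P^{\max},\qquad |P(t)-P(t-1)|\le R, \tag{3}$$

$$0\le Q(t)\le Q^{\max},\qquad |P(t)-D(t)|\le\overline\Phi. \tag{4}$$

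As in [1], the generator's range $I=[P^{\min},P^{\max}]$ contains every interval $[D^{\min}(t),D^{\max}(t)]$. We also allow $I=\mathbb R$.

### C. Objective of Online Decisions

**Definition 1** (Causal and Robust Dispatch)**.** An algorithm started at time $t$ is *causal* if its decision $P(\tau)$ uses no demand beyond $D(1:\tau)$. It is *robust given* $D(1:t)$ if (3) and (4) hold in slots $t,\ldots,T$ along every continuation of this history. The ramp limit applies from slot $t+1$ on.

## III. Single Bus with One Generator-Storage Pair

### A. The Cropped Leaf-Region

Fix a history $D(1:t)$. Let $p$ stand for $P(t)$, and let $q\in[0,Q^{\max}]$ stand for $Q(t-1)$. The *cropped leaf-region* of [1] is the set of pairs $(p,q)$ such that, for all $0\le n\le T-t$,

$$\sum_{k=0}^{n}(U_k-kR-p)\le q,\qquad U_n-nR-p\le\overline\Phi, \tag{5}$$

$$\sum_{k=0}^{n}(p-kR-L_k)\le Q^{\max}-q,\qquad p-nR-L_n\le\overline\Phi. \tag{6}$$

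These are conditions (18), (22), (19) and (23) of [1]. Condition (5) says that the storage can cover the shortage while the generator ramps up from $p$ at full speed. Condition (6) says that it can absorb the surplus while the generator ramps down.

Let $h_t(q)$ be the set of $p$ satisfying (5) and (6). This is the interval $h(D(1:t),q)$ of [1]. By (1), it depends on the history only through $D(t)$.

### B. Sufficient Conditions for Reliability

**Definition 2** (Flat-top/Flat-bottom [1])**.** The region is *flat-top* if $h_t(Q^{\max})\ne\emptyset$, and *flat-bottom* if $h_t(0)\neq\emptyset$.

**Theorem 3** ([1, Theorem 6])**.** *Fix $D(1:t)$ and $Q(t-1)\in[0,Q^{\max}]$. Suppose that the cropped leaf-region is flat-top and flat-bottom at every time $\tau\ge t$, along every continuation of $D(1:t)$. Then $h_t(Q(t-1))\cap I$ is non-empty. Further, every $P(t)$ in this set is the first decision of a causal algorithm that is robust given $D(1:t)$.*

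*Sketch of Proof.* By convexity, we can choose a *target* $x(\tau)\in h_\tau(Q(\tau-1))\cap I$ in each slot. We dispatch

$$P(\tau)=\text{the point of }[P(\tau-1)-R,\;P(\tau-1)+R]\text{ nearest to }x(\tau). \tag{7}$$

Since the last slot in which the generator was at or above its target, it has ramped up at full speed. Hence (5), applied in that earlier slot, says that the storage covers the shortage. In the same way, (6) says that it absorbs the surplus. Appendix A gives the complete proof. □

*Remark:* The requirement $P(t)\in I$ is part of the physical constraint (3), and is left implicit in [1]. Taking $I=\mathbb R$ removes it. The freedom of choice also persists after time $t$, because any reachable point of $h_\tau(Q(\tau-1))\cap I$ is dispatched by (7) if it is chosen as the target.

Next, we turn to the storage size that makes the region flat-top and flat-bottom. Let $G=D^{\max}(t)-D^{\min}(t)$. Suppose that $0\le\beta<R\le\Delta$ and that, for $0\le k\le T-t$,

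$$D^{\max}(t+k)\le D^{\max}(t)+k\beta,\qquad D^{\min}(t+k)\ge D^{\min}(t)-k\beta. \tag{8}$$

Equality in (8) gives the linear symmetric bounds of [1]. For real $y\ge0$, define

$$w(y)=\big(\min\{y\Delta,\;G+y\beta\}-yR\big)^+. \tag{9}$$

The graph of $w$ is a triangle with base $[0,G/(R-\beta)]$ and apex at $y=G/(\Delta-\beta)$. Its area and height are

$$Q^*=\frac{G^2}{2}\Big(\frac1{R-\beta}-\frac1{\Delta-\beta}\Big),\qquad \Phi^*=G\,\frac{\Delta-R}{\Delta-\beta}, \tag{10}$$

which are the constants of [1, Theorem 7]. Their counterparts over the integers are

$$Q^\sharp=\sum_{k=0}^{\infty}w(k),\qquad \Phi^\sharp=\max_{k=0,1,\ldots}w(k). \tag{11}$$

The derivation in [1] measures energy by areas rather than by sums over slots. It thus concerns the *continuous-time region*. In that region, $k$ and $n$ in (5) and (6) are real, the sums are integrals over $[0,n]$, and

$$U_k=\min\{D(t)+k\Delta,\;D^{\max}(t)+k\beta\},\qquad L_k=\max\{D(t)-k\Delta,\;D^{\min}(t)-k\beta\}.$$

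The next theorem covers both regions.

**Theorem 4** (Storage Size)**.** *Assume $0\le\beta<R\le\Delta$ and (8).*

*i) If $Q^{\max}\ge Q^\sharp$ and $\overline\Phi\ge\Phi^\sharp$, the cropped leaf-region at time $t$ is flat-top and flat-bottom for every history.*

*ii) If $Q^{\max}\ge Q^*$ and $\overline\Phi\ge\Phi^*$, the same holds for the continuous-time region.*

*iii) Suppose that (8) holds with equality, $T-t\ge G/(R-\beta)$, and the history ends at $D(t)=D^{\min}(t)$. Then both conditions in i) are necessary for the cropped leaf-region to be flat-top.*

*iv) We have $\Phi^\sharp\le\Phi^*$ and $Q^\sharp\le Q^*+(R-\beta)/8$. If $G/(R-\beta)$ is an integer, then $Q^\sharp\le Q^*$.*

The idea is as follows. When the storage is full, we use the highest output from which a full-speed descent never exceeds the demand. When it is empty, we use the lowest output from which a full-speed ascent never falls below the demand. These outputs are

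$$p_{\rm full}=\min_{0\le j\le T-t}(L_j+jR),\qquad p_{\rm empty}=\max_{0\le j\le T-t}(U_j-jR). \tag{12}$$

Each satisfies one of (5) and (6) by definition. In the other condition, every term lies under a shifted copy of the triangle $w$. Appendix B gives the complete proof.

The two theorems together yield an explicit algorithm. Suppose that the assumptions of Theorem 4 i) hold at every time, where $\beta$ may depend on the time. Both points in (12) lie between $\min_jL_j$ and $\max_jU_j$, and hence in $I$. By convexity, a valid target is

$$x(\tau)=(1-\theta)\,p_{\rm empty}+\theta\,p_{\rm full},\qquad \theta=Q(\tau-1)/Q^{\max}, \tag{13}$$

where (12) is evaluated at time $\tau$, and $\theta=0$ if $Q^{\max}=0$. Thus $P(1)=x(1)$, followed by (7), is robust from every initial level $Q(0)\in[0,Q^{\max}]$.

### C. Discussion & Comparison with Prior Work

*1) What is simpler:* The proof of Theorem 3 in [1, Appendix B] establishes three claims about the endpoints of $h_\tau$: the interval is non-empty, its points respect the storage limits, and it can be reached from the previous decision. The last claim is the longest, and occupies (42)–(51) there. We keep the convexity observation from the first claim, and replace the rest by one comparison along the realized demand sequence. Our proof needs no endpoint formulas, and it never compares the regions at two different times. It also verifies the generator's range, which the proof in [1] does not check.

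For storage sizing, the single inequality (16) below replaces Lemmas 8 and 9 of [1]. It treats energy and power together, for all values of $D(t)$ at once.

*2) The discrete-time correction:* Read literally in the slotted model, [1, Theorem 7] is false. Take $D^{\min}\equiv0$, $D^{\max}\equiv3$, $\Delta=3$, $R=2$ and $\beta=0$. Then (10) permits $Q^{\max}=3/4$ and $\overline\Phi=1$. Let $D(t)=0$ with $t<T$, and let $q=3/4$. Condition (6) with $n=0$ requires $p\le0$, while (5) with $n=1$ requires $1-2p\le3/4$. Hence the region is not flat-top.

In fact, no causal algorithm is robust in this example when $T\ge5$. While the demand stays at $0$, a possible jump to $3$ forces $P(t)+2+3/4\ge3$ for each $t<T$. So $P(t)\ge1/4$, and four such slots overfill the storage. Here $Q^\sharp=1=Q^*+R/8$, so the bound in Theorem 4 iv) is attained. The main theorem of [1] is not affected.

*3) Origins of the ideas:* The model, the region, the flatness property, the statement of Theorem 3 and the triangle behind (10) are due to [1]. The points (12) are its bounds $\gamma^{\max}$ and $\gamma^{\min}$, optimized over time, with the storage power set to zero. Looking back to the start of a period of full-rate service is the classical busy-period argument of queueing theory; see, e.g., [5]. Setting a flow according to a buffer level, as in (13), is familiar from averaging level control [6] and from ramp-rate control of photovoltaic plants [7]. Our contribution is the use of these devices to prove the two theorems, together with the exact slotted threshold.

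## IV. Conclusion

For one generator and one lossless storage unit, the flat-top/flat-bottom theorem of [1] follows from convexity and a look back to the start of the current ramp. Under (8), with $0\le\beta<R\le\Delta$, a sufficient storage size is the area of one triangle in continuous time, and the sum of its integer samples in discrete time. We have not revisited the multi-bus construction of [1] or its discussion of efficiency losses.

## Appendix A: Proof of Theorem 3

*Targets exist.* Conditions (5) and (6) are linear in $(p,q)$, and are solvable at $q=0$ and at $q=Q^{\max}$. Hence they are solvable at every $q$ in between. A solution $p>P^{\max}$ can be replaced by $P^{\max}$: lowering $p$ preserves (6), and (5) holds because $U_k\le P^{\max}$. Symmetrically, a solution $p<P^{\min}$ can be replaced by $P^{\min}$. Thus $h_\tau(q)\cap I\neq\emptyset$ for all $\tau\ge t$ and $q\in[0,Q^{\max}]$.

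*The generator limits hold.* Set $x(t)=P(t)$. For $\tau>t$, choose $x(\tau)\in h_\tau(Q(\tau-1))\cap I$ by any causal rule, and apply (7). Then $P(\tau)$ is within $R$ of $P(\tau-1)$, and lies between $P(\tau-1)$ and $x(\tau)$. This gives (3).

*The storage limits hold.* Let $\tau\ge t$, and suppose that (4) has held in slots $t,\ldots,\tau-1$, so that the algorithm is defined through slot $\tau$. Let $s$ be the last slot in $[t,\tau]$ with $P(s)\ge x(s)$. It exists because $P(t)=x(t)$. In each of the slots $s+1,\ldots,\tau$ the output is below its target, so by (7) it has risen by exactly $R$. Therefore, with $U_k$ evaluated at time $s$,

$$D(s+k)-P(s+k)\le U_k-kR-x(s),\qquad 0\le k\le\tau-s. \tag{14}$$

Apply (5) at time $s$, with $(p,q)=(x(s),Q(s-1))$ and $n=\tau-s$. By (2), summing (14) gives $Q(s-1)-Q(\tau)\le Q(s-1)$, that is, $Q(\tau)\ge0$. The case $k=n$ gives $D(\tau)-P(\tau)\le\overline\Phi$.

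Now let $s$ instead be the last slot in $[t,\tau]$ with $P(s)\le x(s)$. The output has fallen by $R$ in each slot since then, so

$$P(s+k)-D(s+k)\le x(s)-kR-L_k,\qquad 0\le k\le\tau-s. \tag{15}$$

In the same way, (6) at time $s$ gives $Q(\tau)\le Q^{\max}$ and $P(\tau)-D(\tau)\le\overline\Phi$. Thus (4) holds in slot $\tau$, and hence in every slot. □

*Remark:* The proof does not need the reachability claim of [1], but that claim follows from it. Take $s$ as in (14) and $n=\tau-s$, and let $U'_i\le U_{n+i}$ be the demand maxima at time $\tau$. Since $P(\tau)\ge x(s)+nR$, we have

$$U'_i-iR-P(\tau)\le U_{n+i}-(n+i)R-x(s)\le\overline\Phi.$$

Sum the first inequality over $0\le i\le m$, add (14) for $k<n$, and use (5) at time $s$. The result is $\sum_{i=0}^m(U'_i-iR-P(\tau))\le Q(\tau-1)$. So (5) holds at time $\tau$, and (6) is symmetric. Hence $P(\tau)$ itself always lies in $h_\tau(Q(\tau-1))\cap I$.

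## Appendix B: Proof of Theorem 4

*Parts i) and ii).* By (1), $U_k\le D(t)+k\Delta$ and $L_j\ge D(t)-j\Delta$. By (8), $U_k-L_j\le G+(j+k)\beta$. Hence, for all $j$ and $k$,

$$(U_k-kR)-(L_j+jR)\le w(j+k). \tag{16}$$

Take $q=Q^{\max}$ and $p=p_{\rm full}=L_j+jR$, where $j$ attains the minimum in (12). Every term on the left of (6) is non-positive, so (6) holds. By (16), the left sides of (5) are at most $\sum_{k=0}^n w(j+k)\le Q^\sharp$ and $w(j+n)\le\Phi^\sharp$. Thus the region is flat-top.

Take $q=0$ and $p=p_{\rm empty}=U_j-jR$, where $j$ attains the maximum in (12). Every term on the left of (5) is non-positive. By (16) with the indices exchanged, $p-kR-L_k\le w(j+k)$, so (6) follows from the same two bounds. Thus the region is flat-bottom.

For the continuous-time region, the same argument applies with real $j$ and $k$. The extrema in (12) are attained by continuity, and the two bounds become $\int_0^n w(j+k)\,dk\le Q^*$ and $w(j+n)\le\Phi^*$.

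*Part iii).* The continuation $D(t+k)=D(t)+\min\{k\Delta,G+k\beta\}$ satisfies (1). If $p\in h_t(Q^{\max})$, then (6) with $n=0$ gives $p\le D(t)$. Hence $U_k-kR-p\ge w(k)$ for $0\le k\le N=\lfloor G/(R-\beta)\rfloor$. Since $N\le T-t$ and $w(k)=0$ for $k>N$, condition (5) gives $Q^{\max}\ge Q^\sharp$ and $\overline\Phi\ge\Phi^\sharp$.

*Part iv).* We have $\Phi^\sharp\le\Phi^*$ because $\Phi^*$ is the maximum of $w$. Put $r=R-\beta$ and $\delta=\Delta-\beta$, so that $w(k)=(G-kr)^+-(G-k\delta)^+$. For $a>0$, let $f_a$ be the fractional part of $G/a$. Summing an arithmetic progression gives

$$\sum_{k=0}^\infty(G-ka)^+=\frac{G^2}{2a}+\frac G2+\frac a2f_a(1-f_a).$$

Subtracting the case $a=\delta$ from the case $a=r$, we obtain

$$Q^\sharp=Q^*+\frac r2f_r(1-f_r)-\frac\delta2f_\delta(1-f_\delta).$$

This is at most $Q^*+r/8$, and it is at most $Q^*$ when $f_r=0$. □
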